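\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ev}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{General Marginals of Determinantal Point Processes\\ without Block Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Launay, Galerne and Desolneux sample a finite determinantal point process (DPP)
exactly by thinning a Bernoulli process. Their main theorem writes the
probability that the DPP contains a set $A$ and avoids a set $B$ as a product of
two determinants. We prove it in a few lines by multiplying the two matrices.
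The proof starts from the definition of a DPP and does not need $A$ and $B$ to
be disjoint. Once the sets may overlap, the Bernoulli domination follows from
the same formula, so the exactness of the sampler no longer requires a separate
monotonicity argument.
\end{abstract}

\noindent\emph{Keywords:} Determinantal point processes; General marginal;
Gram matrix; Thinning.

\noindent\emph{Mathematics Subject Classification:} Primary 60G55;
Secondary 15A15, 68U20.

\bigskip

A determinantal point process (DPP) on a finite set is a random subset $Y$ whose
inclusion probabilities are the principal minors of a matrix $K$. Such processes
are a common model for diverse subsets \cite{KT}, and they are classically
simulated from the eigenvectors of $K$ \cite{HKPV}. Launay, Galerne and
Desolneux \cite{LGD} showed how to do without eigenvectors: draw a Bernoulli
process, then accept or reject its points one at a time. Their method rests on
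their general marginal theorem, which expresses
$\P(A\subset Y,\ B\cap Y=\emptyset)$ as a product of two determinants.

Several proofs of this theorem are available. The original one uses M\"obius
inversion twice, a summation formula for principal minors twice, and Schur's
determinant formula. Poulson \cite[Propositions 3--5]{Poulson} excludes one
point by means of the matrix determinant lemma, iterates, and identifies the
result with a block Schur complement. When $I-K$ is invertible, one can work
with $L$-ensembles \cite{BR,KT}. One can also factor a generating function and
read off its coefficients, as Lyons does to obtain the law of $Y$
\cite[(2.11)--(2.12)]{Lyons14}; see \cite{Bufetov,CG} for conditioning on
general spaces. The shortest route we know applies Schur's formula to a
classical signed determinant, and we take it as the point of comparison.

The proof given here pads the two matrices of the statement with rows of the
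identity and multiplies them. Each row of the product then describes the
condition imposed on one point. No partition into blocks is needed, so $A$ and
$B$ may overlap. This freedom removes the second main step of \cite{LGD}. There,
the Bernoulli domination is obtained by comparing Cholesky factors, passing to
the complementary DPP, and changing the conditioning one point at a time. Here
it says that a vector is at least as close to a subspace as it is to the origin.

Section~\ref{sec:usual} fixes the notation and recalls the usual proof.
Section~\ref{sec:marginal} proves the theorem and the formula for conditional
probabilities. Section~\ref{sec:thinning} deduces that the sampler of \cite{LGD}
is exact and bounds the number of points it examines.
Section~\ref{sec:discussion} compares the proofs. All citations are given for
credit or comparison, and none is used in our arguments.

\section{DPPs and the Usual Route to their Marginals}\label{sec:usual}

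The ground set is $\Y=\{1,\dots,N\}$. For an $N\times N$ matrix $M$, we write
$M_{A\times B}$ for the submatrix with rows in $A$ and columns in $B$, and
$M_A=M_{A\times A}$. An empty determinant equals $1$. Let $M[A]$ be the
$N\times N$ matrix that takes its rows indexed by $A$ from $M$, and its other
rows from the identity $I$. Expanding along the latter rows gives
\begin{equation}\label{eq:pad}
\det(M[A])=\det(M_A).
\end{equation}

Throughout, $K$ is a Hermitian matrix with eigenvalues in $[0,1]$ and $Y$ is a
DPP with kernel $K$, which means that
\[
\P(A\subset Y)=\det(K_A)\qquad\text{for all }A\subset\Y .
\]
We denote by $Y_i$ the indicator of $\{i\in Y\}$, and by $\ev(A,B)$ the event
$\{A\subset Y,\ B\cap Y=\emptyset\}$. When $(I-K)_B$ is invertible we set, as in
\cite{LGD},
\begin{equation}\label{eq:H}
H^B=K+K_{\Y\times B}\,((I-K)_B)^{-1}K_{B\times\Y}.
\end{equation}

For disjoint $A$ and $B$, the usual route first establishes
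\begin{equation}\label{eq:usual}
\P(\ev(A,B))=(-1)^{|B|}\det
\begin{pmatrix}K_A&K_{A\times B}\\ K_{B\times A}&K_B-I\end{pmatrix},
\end{equation}
by inclusion--exclusion or by comparing coefficients; see
\cite[(2.9)]{Lyons14} and \cite[Proposition 3]{Tadic}. It then eliminates the
lower right block with Schur's formula and absorbs the sign, which leaves
$\det((I-K)_B)\det(H^B_A)$. This argument involves only the entries of $H^B$
whose indices lie outside $B$. The other entries will be just as useful below.

\section{Marginals and Conditional Probabilities}\label{sec:marginal}

\subsection{The General Marginal as a Matrix Product}

Let $e_i$ and $r_i$ be the $i$-th rows of $I$ and $K$. For disjoint $A$ and $B$,
let $R(A,B)$ be the matrix whose $i$-th row is $r_i$ if $i\in A$, is $e_i-r_i$
if $i\in B$, and is $e_i$ otherwise.

\begin{lemma}[One row for each point]\label{lem:rows}
For disjoint $A,B\subset\Y$, we have $\P(\ev(A,B))=\det R(A,B)$.
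\end{lemma}

\begin{proof}
Compare $\E\prod_i(u_i+v_iY_i)$ with the determinant whose $i$-th row is
$u_ie_i+v_ir_i$. Both are linear in each pair of scalars $(u_i,v_i)$. When every
pair is $(1,0)$ or $(0,1)$, they are $\P(C\subset Y)$ and $\det(K[C])$ with
$C=\{i:v_i=1\}$, and these are equal. Hence they are always equal. Take $(0,1)$
on $A$, $(1,-1)$ on $B$, and $(1,0)$ elsewhere.
\end{proof}

For disjoint sets we have $B\setminus A=B$, and the next statement is then the
theorem of \cite{LGD}.

\begin{theorem}[General marginal]\label{thm:main}
Let $A,B\subset\Y$, not necessarily disjoint. Then
$\P(B\cap Y=\emptyset)=\det((I-K)_B)$. If this number is zero, then
$\P(A\subset Y,\ B\cap Y=\emptyset)=0$. If not, $(I-K)_B$ is invertible and
\begin{equation}\label{eq:main}
\P\big(A\subset Y,\ (B\setminus A)\cap Y=\emptyset\big)
=\det((I-K)_B)\,\det(H^B_A).
\end{equation}
\end{theorem}

\begin{proof}
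Put $M=(I-K)[B]=R(\emptyset,B)$. The first claim is Lemma~\ref{lem:rows} for
this matrix, and the second follows by inclusion of events. For the third, write
$H=H^B$ and $G=((I-K)_B)^{-1}$. Since $I+GK_B=G$, we have
$H_{\Y\times B}=K_{\Y\times B}\,G$. So \eqref{eq:H} reads
$H-H_{\Y\times B}K_{B\times\Y}=K$, that is, $HM=K$. Therefore the $i$-th row of
$H[A]\,M$ is $r_i$ if $i\in A$, and is the $i$-th row of $M$ otherwise:
\begin{equation}\label{eq:product}
H^B[A]\cdot(I-K)[B]=R(A,B\setminus A).
\end{equation}
Take determinants, using \eqref{eq:pad} on the left and Lemma~\ref{lem:rows} on
the right.
\end{proof}

The proof covers kernels with eigenvalue $1$, such as projections, and it does
not use that $K$ is Hermitian.

Its ingredients are known. Lemma~\ref{lem:rows} is equivalent to
\eqref{eq:usual} and to the complementation principle of Borodin, Okounkov and
Olshanski \cite[Proposition A.8]{BOO}. Our proof of it is a homogeneous form of
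the argument of Lyons \cite[(2.8)--(2.9)]{Lyons14}. The relation $HM=K$ is the
resolvent equation; see \cite[Remark 1.3]{CG}. The product \eqref{eq:product} is
closest to the factorization of generating functions behind
\cite[(2.12)]{Lyons14}. We factor the matrix of a single event instead, so no
coefficient remains to be extracted. For $A\subset B$, formula \eqref{eq:main}
is the classical expression of the Janossy densities \cite{BS}, and such
densities are extended to points outside $B$ in \cite[(2.2)]{CG}. We therefore
make no claim of novelty for the formula itself.

\subsection{Conditional Probabilities as Distances}

When $\P(\ev(A,B))>0$ and $k\notin A\cup B$, set
$p_k(A,B)=\P(k\in Y\mid\ev(A,B))$.

Fix $B$ with $\P(B\cap Y=\emptyset)>0$. Then $(I-K)_B$ is positive definite, so
$H^B$ is positive semi-definite by \eqref{eq:H}. It is thus the Gram matrix of
some column vectors $w_1,\dots,w_N$, that is, $H^B(i,j)=w_i^*w_j$. These vectors
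are chosen once for $B$ and serve for every $A$.

\begin{corollary}[Pointwise conditional probabilities]\label{cor:dist}
Suppose that $\P(B\cap Y=\emptyset)>0$. For every $A\subset\Y$ with
$\P(\ev(A,B\setminus A))>0$ and every $k\notin A\cup B$,
\begin{equation}\label{eq:dist}
\begin{aligned}
p_k(A,B\setminus A)=\frac{\det(H^B_{A\cup\{k\}})}{\det(H^B_A)}
&=\dist\big(w_k,\spn\{w_i:i\in A\}\big)^2\\
&=H^B(k,k)-H^B_{\{k\}\times A}(H^B_A)^{-1}H^B_{A\times\{k\}} .
\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, applied to $A$ and to $A\cup\{k\}$, gives
$\det(H^B_A)>0$ and the first equality. The others are the ``base times height''
rule for Gram determinants, which we recall. Let $W$ have columns
$(w_i)_{i\in A}$ and put $h=w_k-W(H^B_A)^{-1}H^B_{A\times\{k\}}$. Then $W^*h=0$,
so $\|h\|$ is the distance in \eqref{eq:dist}, and $\|h\|^2=w_k^*h$ is the last
expression. Replacing $w_k$ by $h$ preserves the Gram determinant of
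$(w_i)_{i\in A\cup\{k\}}$, which therefore equals $\det(H^B_A)\,\|h\|^2$.
\end{proof}

If $A$ and $B$ are disjoint, $\P(\ev(A,B))>0$ already implies
$\P(B\cap Y=\emptyset)>0$, and we recover the corollary of \cite{LGD}.

\section{Sequential Thinning}\label{sec:thinning}

\subsection{The Dominating Bernoulli Process}

Let $S_k=\{1,\dots,k-1\}$. The Bernoulli process $X$ of \cite{LGD} contains each
point $k$ independently with probability
\begin{equation}\label{eq:q}
q_k=\begin{cases}
p_k(\emptyset,S_k)=H^{S_k}(k,k)&\text{if }\P(S_k\cap Y=\emptyset)>0,\\
1&\text{otherwise.}
\end{cases}
\end{equation}

\begin{proposition}[Domination]\label{prop:dom}
If $A\subset S_k$ and $\P(Y\cap S_k=A)>0$, then
$p_k(A,S_k\setminus A)\le q_k$.
\end{proposition}

\begin{proof}
Only the first case of \eqref{eq:q} needs an argument. By
Corollary~\ref{cor:dist} with $B=S_k$, the left side is the squared distance
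from $w_k$ to a subspace, while $q_k=\|w_k\|^2$.
\end{proof}

In that case $A=\emptyset$ gives equality, so $q_k$ cannot be lowered. Georgii
and Yoo \cite{GY} similarly bound a conditional intensity by the diagonal of a
resolvent kernel, in order to dominate a continuous DPP by a Poisson process.
Domination of stationary DPPs by product measures was studied by Lyons and Steif
\cite{LS}.

Proposition~\ref{prop:dom} is all that the sampler needs. For completeness, we
also derive the monotonicity from which \cite{LGD} deduces it. This property is
a special case of the conditional negative association proved by Lyons
\cite{Lyons03}.

\begin{proposition}[Monotonicity]\label{prop:mono}
If $A\subset A'$ and $B'\subset B$, then $p_k(A',B')\le p_k(A,B)$ whenever both
sides are defined.
\end{proposition}

\begin{proof}
Split $\ev(A',B')$ according to the value $C$ of $A'\cup(Y\cap B)$. The pieces
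are events $\ev(C,B\setminus C)$ with $A\subset C$ and $k\notin C$. For each
piece of positive probability, Corollary~\ref{cor:dist} gives
$p_k(C,B\setminus C)\le p_k(A,B)$, because enlarging a subspace cannot increase
the distance to it. Now average over the pieces.
\end{proof}

\subsection{Exactness of the Thinning Algorithm}

Algorithm~\ref{alg:thin} is the sampler of \cite{LGD}, stated without its
implementation details. It is a discrete form of the thinning of Rolski and
Szekli \cite{RS}.

\begin{algorithm}[H]
\caption{Sequential thinning (Launay, Galerne and Desolneux)}\label{alg:thin}
\begin{enumerate}
\item Compute $q_1,\dots,q_N$ from \eqref{eq:q}.
\item Draw the Bernoulli process $X$ and set $A\leftarrow\emptyset$.
\item For each $k\in X$ in increasing order, compute $p=p_k(A,S_k\setminus A)$
from the last line of \eqref{eq:dist} with $B=S_k\setminus A$, and add $k$ to
$A$ with probability $p/q_k$.
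\item Output $Z=A$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Exact sampling]\label{thm:exact}
Algorithm~\ref{alg:thin} is almost surely well defined. Its output satisfies
$Z\subset X$ and has the law of $Y$.
\end{theorem}

\begin{proof}
The inclusion holds by construction. By independence, we may wait until step $k$
to decide whether $k\in X$. We show by induction that the set $A$ held just
before step $k$ has the law of $Y\cap S_k$. This is clear for $k=1$. If it holds
for $k$, then $p=p_k(A,S_k\setminus A)$ is almost surely defined, and $p\le q_k$
by Proposition~\ref{prop:dom}. Given the past, $k$ is added with probability
$q_k\cdot p/q_k=p$; if $q_k=0$, then $p=0$ and $k$ is never proposed. Since $p$
is the probability of $k\in Y$ given $Y\cap S_k=A$, the claim holds for $k+1$.
The case $k=N+1$ is the theorem.
\end{proof}

\subsection{Size of the Bernoulli Process}

The algorithm evaluates one conditional probability for each point of $X$. When
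the largest eigenvalue $\lambda$ of $K$ is less than $1$, it is shown in
\cite{LGD} that $\E|X|\le\big(1+\frac{\lambda}{2(1-\lambda)}\big)\E|Y|$. The
chain rule gives this bound without matrix norms, and with a better constant.
For $0\le t<1$, let
\[
c(t)=\sum_{m\ge0}\frac{t^m}{m+1},\qquad\text{so that}\qquad
t\,c(t)=-\log(1-t)\quad\text{and}\quad c(t)\le1+\frac{t}{2(1-t)} .
\]

\begin{proposition}[Expected size of $X$]\label{prop:size}
If $\lambda<1$, then
\[
\E|X|\le-\log\det(I-K)\le c(\lambda)\,\E|Y| .
\]
\end{proposition}

\begin{proof}
By the chain rule, $\prod_k(1-q_k)=\P(Y=\emptyset)=\det(I-K)>0$. Summing
$q_k\le-\log(1-q_k)$ gives the first inequality. If $\lambda_1,\dots,\lambda_N$
are the eigenvalues of $K$, then, since $c$ is increasing,
$-\log\det(I-K)=\sum_j\lambda_jc(\lambda_j)\le c(\lambda)\tr K
=c(\lambda)\,\E|Y|$.
\end{proof}

For $0<\lambda<1$, no smaller constant depending only on $\lambda$ is possible.
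Indeed, let all entries of $K$ equal $\lambda/N$. Then $Y$ has at most one
point, $\E|Y|=\lambda$, and $q_k=\frac{\lambda/N}{1-(k-1)\lambda/N}$. As
$N\to\infty$, $\E|X|$ tends to $\int_0^\lambda\frac{dt}{1-t}=\lambda c(\lambda)$.

\section{Discussion}\label{sec:discussion}

The general marginal theorem is the determinant of the identity
\eqref{eq:product}. Besides \eqref{eq:pad}, its proof uses two properties of
determinants: linearity in each row and the product rule. It needs neither the
M\"obius inversions of \cite{LGD} nor the iterated eliminations of
\cite{Poulson}.

The route recalled in Section~\ref{sec:usual} was already short, and our proof
shares its first step, in the form of Lemma~\ref{lem:rows}. The saving is in the
second step. Schur's formula, with the block factorization that proves it and
the signs that accompany it, gives way to a direct multiplication of the two
matrices in the statement. For disjoint sets alone this saving is modest. It
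matters more for the result that the theorem was designed to prove, the
exactness of the sampler. Because $A$ may meet $B$, one Gram matrix describes
all the possible histories on $B$ at once. Hence Theorem~\ref{thm:exact} needs
no comparison of Cholesky factors, no complementary process, and no chain of
intermediate conditionings.

The overlap may also be of use in computations. Write $I-K=TT^*$ with $T$ lower
triangular. As reported in \cite{LGD}, Gautier \cite{Gautier} observed that the
$q_k$ can be read from the diagonal of $T$. As long as
$\P(S_k\cap Y=\emptyset)>0$, step~3 of Algorithm~\ref{alg:thin} may use
\eqref{eq:dist} with $B=S_k$. The triangular factor it then needs is a leading
block of $T$ and does not depend on the sample. We have not tested this variant
numerically.

\end{document}
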